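# Sharp Limits on Certifying Finite Identification under Bounded Adversarial Answer Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must identify one of $M$ rows of an explicit table by querying its columns, and up to $e$ answers may be false. Lex recently gave short certificates for the optimal number of queries, $\mathrm{OPT}(e)$, which apply to many tables but not to all. We study how far any certificates can go.

Let $\rho>1$ solve $(e+1)(\rho-1-\ln\rho)=\ln M$. A weighted form of Lex's isolation witness always certifies $\mathrm{OPT}(e)+1$ from below within a factor $\rho$. We prove that this factor is optimal. For every $\delta\in(0,1)$ and every polynomial-time computable budget $e\le(\log M)^{O(1)}$, no polynomial-size lower certificates achieve the factor $1+(1-\delta)(\rho-1)$, even on Boolean tables, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. For such budgets with $e=O(\log M)$, $\rho$ is also the polynomial-time approximation threshold, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

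We then consider the cost per error, $\alpha=\lim\mathrm{OPT}(e)/e$. Suppose a Boolean table with $N$ entries comes with an isolation witness of fixed odd prime size $m$. Deciding whether $\alpha=m$ takes time $N^{\Theta(\log N/\log m)}$. Approximating $\alpha$ within $1+\varepsilon$, for sufficiently small fixed $\varepsilon$, takes time $N^{\Theta(\log(1/\varepsilon)/\log m)}$. These two lower bounds assume the Exponential Time Hypothesis. Under its nondeterministic version they also hold for checking upper certificates.

**Keywords:** exact learning, adversarial errors, query complexity, certifying algorithms, hardness of approximation

## 1 Introduction

An unknown hypothesis belongs to a finite list, and a learner may test it with probes from a fixed alphabet. At most $e$ replies are false. We ask how accurately the optimal number of probes can be certified, and how long it takes to find the certificate.

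Search with a bounded number of lies is classical [2, 3]. When $e=0$ and the alphabet is part of the input, the problem is to build a decision tree of minimum height. Its polynomial-time approximation threshold is $\ln M$ for $M$ hypotheses, unless $\mathrm P=\mathrm{NP}$ [5, 6, 7].

Lex [1] introduced certificates that are valid for every budget. A noiseless tree of depth $d$ proves the upper bound $(d+1)(e+1)-1$. An *isolation witness*, a set of $m$ hypotheses from which each probe splits off at most one, proves the lower bound $m(e+1)-1$. These bounds meet on 69 of the 101 tables in that paper's sweep. The paper leaves open how far compact witnesses can be strengthened, and its discovery procedure can take exponential time.

### 1.1 Contributions

We give two conditional lower bounds and match each with an upper bound.

First, we locate the best ratio achievable by polynomial-size lower certificates at every polynomial-time computable polylogarithmic budget (Theorem 4). It is about $(\ln M)/(e+1)$ for fixed $e$. It equals $3.146\ldots$ when $e+1=\ln M$, and it is about $1+\sqrt{2\ln M/e}$ when $e\gg\ln M$. Putting weights on isolation witnesses already attains it. No other format improves the excess over one by a constant factor, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

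Second, we construct Boolean tables on which it is hard to tell whether a given isolation witness has the true slope (Theorem 7). The construction works even for a witness of three classes. Under the nondeterministic Exponential Time Hypothesis, no polynomial-size upper certificates can establish the true slope of every table.

Third, we show that the best weighted witness of a Boolean table can be found in quasi-polynomial time. A nearly best witness of any table can be found in polynomial time (Theorem 8). On Boolean tables the exponents agree with those of Theorem 7 up to absolute constants.

Lemma 2, which relates weighted witnesses to the game, combines the potential of [1] with a standard multiplicative-weights argument. We use it as a tool and do not count it among the contributions.

## 2 Tables and Weighted Witnesses

### 2.1 The Identification Game

A *table* assigns an output $A(q,c)$ to each probe $q\in\mathcal Q$ and class $c\in\mathcal C$. Any two classes differ on some probe. Write $M=|\mathcal C|\ge2$, $Q=|\mathcal Q|$ and $N=MQ$. In a *Boolean* table the outputs are 0 and 1, and we identify a probe with the set of classes that output 1.

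The answer $y$ to probe $q$ *charges* the classes in
$$Z(q,y)=\{c:A(q,c)\ne y\}.$$
Each class starts with $e+1$ *lives* and loses one per charge until none remain. The target always stays live, and the game ends when no other class is live. Probes may be repeated. Let $\mathrm{OPT}_A(e)$ be the least worst-case number of probes of a deterministic adaptive learner, and put
$$V_A(e)=\mathrm{OPT}_A(e)+1.$$

We use two known facts.

- **Pair bound** [1, Lemmas 22 and 38]. If two live classes have $x$ and $x'$ lives, at least $x+x'-1$ further probes are needed.
- **Robustification** [4, Lemma 2; 1, Theorem 9]. A noiseless strategy of depth $d$ gives $V_A(e)\le(d+1)(e+1)$.

Let $\psi(x)=x-1-\ln x$ for $x\ge1$, and let $\rho(\cdot)$ be its inverse. The function $\psi$ is increasing and convex, with $\psi'<1$ and $\psi(x)\ge x/2-1$. Hence $\rho(\cdot)$ is concave, $\rho(0)=1$, and
$$\rho(\lambda)\le2\lambda+2,\qquad \rho(\lambda')-\rho(\lambda)\ge\lambda'-\lambda\quad(\lambda'\ge\lambda).\tag{1}$$
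From now on $\lambda=(\ln M)/(e+1)$, and $\rho$ without an argument means $\rho(\lambda)$.

### 2.2 Weighted Isolation Witnesses

**Definition 1** (Weighted witness). A *weighted witness* is a function $p:\mathcal C\to[0,1]$ such that every probe $q$ has an answer $y$ with $p(Z(q,y))\le1$. Its *size* is $|p|=\sum_cp(c)$. The largest size is $\alpha=\alpha(A)$.

Indicators of isolation witnesses are weighted witnesses. Any pair shows $\alpha\ge2$, and any triple in a Boolean table shows $\alpha\ge3$. Once the answers are fixed, the weights solve a linear program. Thus some optimal witness has polynomial bit length.

*Example 1.* Take seven classes and all two-element sets as probes. Any four classes are split evenly by some probe, so isolation witnesses have size at most 3. The constant weight $1/2$ is a witness of size $7/2$.

A normalised form will be convenient. A *move* is either a probe $q$ or a class $c$. The *outcomes* of $q$ are the sets $Z(q,y)$ for its outputs $y$. The only outcome of $c$ is $\{c\}$. For a distribution $\mu$ on $\mathcal C$, put
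$$b(\mu)=\max_{\text{moves}}\ \min_{\text{outcomes }Z}\mu(Z).$$
Then $\mu/b(\mu)$ is a witness, and every nonzero witness $p$ has $b(p/|p|)\le1/|p|$. Therefore
$$1/\alpha=\min_\mu b(\mu).\tag{2}$$

**Lemma 2** (Witness bounds). *For every table and every $e\ge0$,*
$$\alpha(e+1)\le V_A(e)\le\rho\,\alpha(e+1).$$
*In particular, $\mathrm{OPT}_A(e)/e\to\alpha$ as $e\to\infty$.*

*Proof sketch.* The adversary keeps the weighted sum of lives from falling by more than one per probe. The learner uses multiplicative weights and postpones the class moves to a final phase. See Appendix A.1. $\square$

## 3 The Threshold for Lower Certificates

**Definition 3** (Lower certificate system). A *lower certificate system* is a polynomial-time verifier. It reads a table $A$, a budget $e$, a rational $\ell$ and a proof of polynomial length, and accepts only if $V_A(e)\ge\ell$. It has *ratio* $r$ on $(A,e)$ if it accepts some proof with $\ell\ge V_A(e)/r$.

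The definition places no restriction on the reasoning that a proof may use.

**Theorem 4** (Sharp threshold).

1. *Weighted witnesses have ratio $\rho$ on every table at every budget.*

*Now fix $\delta\in(0,1)$ and a polynomial-time computable budget $e=e(M)\le(\log M)^{O(1)}$. Put $r=1+(1-\delta)(\rho-1)$.*

2. *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no lower certificate system has ratio $r$ at budget $e(M)$ on all Boolean tables with sufficiently large $M$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $V_A(e(M))$ within $r$ on those tables.*

The last two parts follow from one reduction.

**Proposition 5** (Gap reduction). *With $e$ and $r$ as above, a randomised polynomial-time algorithm maps each 3-CNF formula to a Boolean table $A$ and an integer $K$ with the following properties.*

- *If the formula is satisfiable, then always $V_A(e)\le K$.*
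- *Otherwise, $V_A(e)>rK$ with probability at least $2/3$.*

*Proof sketch.* We reduce Label Cover to covering every element $e+1$ times, with repeated sets allowed. In the satisfiable case there is a small ordinary cover. It yields a shallow noiseless tree, and robustification applies.

In the other case, every small multiset of sets acts on some block of elements like independent random sets. The chance that an element is covered at most $e$ times is then governed by $\psi$. Lemma 10 shows that repetitions reduce this chance by at most a polylogarithmic factor. Appendices A.2 and A.3 give the proof. $\square$

*Proof of Theorem 4.* Part 1 is Lemma 2.

For part 2, ask whether the output of Proposition 5 has an accepted proof with $\ell>K$. This never happens for a satisfiable formula. It happens with probability at least $2/3$ for an unsatisfiable one. Repeating the reduction polynomially many times and fixing its random bits puts unsatisfiability in $\mathrm{NP/poly}$.

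For part 3, an approximation algorithm distinguishes the two cases of Proposition 5. $\square$

In the satisfiable case, the bound $V_A(e)\le K$ has a portable upper certificate of the kind used in [1]. The difficulty in Theorem 4 lies entirely on the lower side.

## 4 Hardness of the Cost per Error

Lemma 2 gives a short lower certificate for the exact slope $\alpha$. We now show that confirming its optimality is hard.

### 4.1 The Hyperplane Table

Fix an odd prime $m$ and integers $2\le t\le g$. Put $B=m^t$ and $w=\lfloor t\log_3m\rfloor$. Let $G$ be a graph with at most $gw$ vertices.

Split its vertices into $g$ groups of size at most $w$. For each group, fix a map from $\mathbb F_m^t$ onto the 3-colourings of that group. For $i<j$, call the pair $(i,a),(j,a')$ a *conflict* if the two colourings together do not properly colour the union of groups $i$ and $j$. Then $G$ is 3-colourable exactly when some choice $a_1,\dots,a_g$ has no conflict.

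Let $\Lambda$ contain one representative of each nonzero linear form on $\mathbb F_m^t$ up to scaling. The classes of the table $A_G$ are the pairs $(\varphi,z)\in\Lambda\times\mathbb F_m^g$, in a fixed linear order. There are two kinds of probes:

- the sets $S_{i,a}=\{(\varphi,z):\varphi(a)=z_i\}$, for $i\le g$ and $a\in\mathbb F_m^t$;
- for each conflict $(i,a),(j,a')$, all initial segments of $S_{i,a}\cap S_{j,a'}$ in the fixed order.

Distinct classes specify distinct $g$-tuples of affine hyperplanes, so the first kind separates them. We have $M\le m^{2g}$ and $Q\le g^2B^2M\le m^{5g}$. Hence $N\le m^{7g}$, and the table can be built in time $m^{O(g)}$.

**Proposition 6** (Slope gap). *The table $A_G$ has an explicit isolation witness of size $m$. If $G$ is 3-colourable, then $\alpha(A_G)>m(1+1/B)$. Otherwise $\alpha(A_G)=m$.*

*Proof.* Fix $\varphi$ and take the $m$ classes $(\varphi,(v,\dots,v))$ with $v\in\mathbb F_m$. Every probe lies inside some $S_{i,a}$, which contains exactly one of them. They form an isolation witness, so $\alpha\ge m$.

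Suppose $a_1,\dots,a_g$ has no conflict. Let $\mu$ be uniform on the classes
$$\bigl(\varphi,(\varphi(a_1),\dots,\varphi(a_g))\bigr),\qquad\varphi\in\Lambda.$$
Each $S_{i,a_i}$ has mass 1. For $a\ne a_i$,
$$\mu(S_{i,a})=\Pr[\varphi(a-a_i)=0]=\frac{B/m-1}{B-1}=:\gamma_0.$$
Every conflict involves some $(i,a)$ with $a\ne a_i$, so probes of the second kind have mass at most $\gamma_0$. A single class has mass at most $(m-1)/(B-1)\le\gamma_0$, because $t\ge2$. By (2),
$$\alpha\ge\frac1{\gamma_0}=m\Bigl(1+\frac{m-1}{B-m}\Bigr)>m(1+1/B).$$

Conversely, suppose $\alpha>m$. Choose $\mu$ with $\gamma=b(\mu)<1/m\le1/3$. Every class has mass at most $\gamma$. Every probe has mass at most $\gamma$ or at least $1-\gamma$.

For fixed $i$, each class belongs to exactly $B/m$ of the $B$ sets $S_{i,a}$. Their average mass is therefore $1/m>\gamma$. So some $a_i$ satisfies $\mu(S_{i,a_i})\ge1-\gamma$.

If $(i,a_i),(j,a_j)$ were a conflict, the intersection of their sets would have mass at least $1-2\gamma>\gamma$. Its first initial segment of mass greater than $\gamma$ would have mass at most $2\gamma<1-\gamma$. That segment is a probe, which is a contradiction. Thus $G$ is 3-colourable. $\square$

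### 4.2 Time and Certificate Lower Bounds

The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT on $n$ variables has no $O(2^{\eta n})$-time algorithm. Its nondeterministic version (NETH; compare [15]) asserts the same for nondeterministic algorithms recognising unsatisfiability. By the deterministic sparsification lemma and the reductions of [14], each implies the corresponding statement for 3-colouring $n$-vertex graphs.

**Theorem 7** (Hardness of the slope). *Assume ETH. There is an absolute constant $\kappa>0$ such that the following hold for every odd prime $m$. The input is a Boolean table together with an isolation witness of size $m$.*

1. *No algorithm decides whether $\alpha=m$ in time $O(N^{\kappa\log N/\log m})$.*
2. *For every fixed $0<\varepsilon\le m^{-1/\kappa}$, no algorithm distinguishes $\alpha=m$ from $\alpha\ge(1+\varepsilon)m$ in time $O(N^{\kappa\log(1/\varepsilon)/\log m})$.*

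*Under NETH, both statements hold for nondeterministic algorithms that accept the case $\alpha=m$.*

*Proof.* Let $G$ have $n$ vertices, with $n$ large in terms of $m$ and $\varepsilon$. Take $\kappa\le1/2$. Constants in exponents below are absolute.

For part 1, take the least $t=g\ge2$ with $gw\ge n$. Then $g^2\log m=O(n)$. Building $A_G$ takes time $2^{o(n)}$, and
$$N^{\kappa\log N/\log m}\le m^{49\kappa g^2}=2^{O(\kappa n)}.$$

For part 2, take $t=\lfloor\log_m(1/\varepsilon)\rfloor$ and $g=\lceil n/w\rceil$. Then $\lfloor1/\kappa\rfloor\le t\le g$, $\varepsilon\le1/B$ and $gt\log m=O(n)$. Building the table takes time $m^{O(g)}=2^{O(\kappa n)}$. The assumed algorithm takes time $O(m^{14\kappa gt})=2^{O(\kappa n)}$.

In both cases Proposition 6 decides 3-colourability in time $2^{O(\kappa n)}$. This contradicts ETH for small $\kappa$. The case $\alpha=m$ corresponds to non-colourability, which gives the statement under NETH. $\square$

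For $m=3$, the question is whether the blind-triple bound $3e+2$ of [1] has the correct slope. Under NETH, certifying that it does requires time $N^{\Omega(\log N)}$ on some tables, including the time to read the proof.

Part 2 also applies at finite budgets. Since $\psi(1+\varepsilon/2)\ge\varepsilon^2/12$, Lemma 2 separates its two cases whenever $e\ge12\varepsilon^{-2}\ln M$. One has $V_A(e)\le(1+\varepsilon/2)m(e+1)$, and the other has $V_A(e)\ge(1+\varepsilon)m(e+1)$.

## 5 Matching Discovery Algorithms

**Theorem 8** (Witness discovery). *Let $\varepsilon\in(0,1]$. In parts 1 and 2, the table is Boolean and an integer $a$ with $3\le a\le\alpha$ is given. Deterministic algorithms find:*

1. *an optimal weighted witness in time $N^{O(1)}M^{O(\log Q/\log a)}$;*
2. *a witness of size at least $\alpha/(1+\varepsilon)$ in time $(N/\varepsilon)^{O(1)}M^{O(\log(1/\varepsilon)/\log a)}$;*
3. *for an arbitrary table and fixed $\varepsilon$, a witness of size at least $\alpha/(1+\varepsilon)$ in polynomial time.*

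*Proof sketch.* For part 1, the answers of an optimal witness are the majority vote of a few classes. We enumerate these votes and solve a linear program for each.

For parts 2 and 3, we follow a multiplicative-weights learner and branch on the answers. One branch approaches an optimal witness in relative entropy. An answer supported by little weight makes correspondingly large progress, so Kraft's inequality bounds the number of branches that need to be explored. See Appendices A.4 and A.5. $\square$

Taking $a=m$ matches both exponents of Theorem 7. Combining part 3 with Lemma 2 gives the following.

**Corollary 9** (Approximation at all budgets). *For fixed $\varepsilon>0$, a polynomial-time algorithm finds one weighted witness $p$ such that, for all $e$,*
$$|p|(e+1)\le V_A(e)\le(1+\varepsilon)\rho\,|p|(e+1).$$

When $e=O(\log M)$, the number $\rho-1$ is bounded away from zero. The corollary then achieves $1+(1+\delta)(\rho-1)$ for every fixed $\delta>0$, which matches Theorem 4(3).

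## 6 Related Work

*Identification and splitting.* The model and the unweighted witnesses are those of Lex [1], whose hardness result concerns exact computation at $e=0$. At that budget, logarithmic inapproximability is due to Laber and Nogueira [5], and the sharp constant follows from [7]; see [6]. The parameter $\alpha$ is a weighted relative of the splitting parameter of exact learning [13] and the density of Bshouty and Makhoul [6]. The learner in Lemma 2 follows the weighted-majority method [12].

*Covering with large demands.* Proposition 5 uses the partition-system reductions of Feige [8] and Moshkovitz [9], and an anchor class as in [1, Proposition 36].

The closest earlier lower bound with large demands is that of Chen, Harris and Srinivasan [10] for covering integer programs. Their parameter $\gamma$ is, in essence, the logarithm of the column sum divided by the demand, and so plays the role of $\lambda$. They achieve the ratio $1+\gamma+10\ln(1+\sqrt\gamma)$ and show that a ratio depending only on $\gamma$ must be at least $\gamma/(1-\exp(-\gamma))$. At $\gamma=1$ that lower bound is about $1.58$, whereas $\rho(1)\approx3.146$. Barman et al. [11] obtain a Poisson-type threshold for the different problem of maximising multi-coverage.

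*Quasi-polynomial parameters.* The VC and Littlestone dimensions are earlier learning parameters with quasi-polynomial complexity [18, 19]. Grouping variables to obtain ETH exponents is standard [20]. Theorem 8 uses sparse sampling as in [16] and entropy projections as in [17]. The additions here are the hyperplane table and the branch count that gives the matching exponent.

## 7 Limitations

All lower bounds are conditional and worst-case. They make no claim about the small tables evaluated in [1].

The reduction for Theorem 4 is randomised and covers polylogarithmic budgets only. When $e/\log M\to\infty$, the factor $\rho$ is attained by certificates, but our polynomial-time algorithm attains only $1+\varepsilon$ for fixed $\varepsilon$.

Theorems 7 and 8 agree up to absolute constants in the exponent, which we have not optimised. For many-valued tables we give an approximation scheme but no quasi-polynomial exact algorithm.

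## 8 Conclusion

Under the stated complexity assumptions, weighted isolation witnesses give the best worst-case lower certificates at polylogarithmic budgets. They determine the cost per error, and a nearly optimal one can be found in polynomial time. On Boolean tables, deciding exact optimality takes quasi-polynomial time, and nondeterminism does not shorten the confirmation by more than a constant factor in the exponent.

## A Proofs

Write $\mathrm{kl}(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$, and let $\mathrm{KL}$ denote relative entropy between distributions on $\mathcal C$.

### A.1 Witness Bounds

*Proof of Lemma 2.* Fix a witness $p$. For a state with lives $x(c)$, put $\Phi=\sum_cp(c)x(c)$. We show by induction on $h$ that, if at least two classes are live, a successful strategy of depth $h$ has $h\ge\Phi-1$.

Necessarily $h\ge1$. Consider the answer to the first probe that charges weight at most one. It lowers $\Phi$ by at most one. If two classes remain live, induction applies. Otherwise $\Phi-1\le\max_cx(c)$, and the pair bound gives $h\ge\max_cx(c)$. At the initial state this proves $V_A(e)\ge|p|(e+1)$.

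For the upper bound, give each class a counter $n(c)=0$ and the weight $\rho^{-n(c)}$. In each round, choose a move attaining $b(\mu)$ for the normalised weights $\mu$.

- For a probe, ask it and increment the counters of the charged classes.
- For a class, ask nothing and increment its counter.

By (2), each round multiplies the total weight by at most $1-(1-1/\rho)/\alpha$. After $T=\lceil\rho\alpha(e+1)\rceil$ rounds, the total weight would be less than
$$M\exp\bigl(-(\rho-1)(e+1)\bigr)=\rho^{-(e+1)}.$$
Every counter would then be at least $e+2$. So every counter is at least $e+1$ after $T-1$ rounds, and we stop there.

Suppose $v$ of these rounds were class moves. At most $v$ lives remain in total, and the target holds at least one. Now repeatedly ask a probe that separates two live classes. Each answer removes a life, so at most $v-1$ further probes are needed. The learner uses at most $T-2$ probes altogether. Hence $V_A(e)\le T-1<\rho\alpha(e+1)$. $\square$

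### A.2 A Lower Tail with Multiplicities

**Lemma 10.** *Let $D\ge2$ and $k\ge1$ be integers, let $R>1$, and put $L=RDk$. Let $m_1,\dots,m_t$ be positive integers with sum at most $L$. If $X_1,\dots,X_t$ are independent Bernoulli variables of mean $1/D$, then*
$$\Pr\Bigl[\sum_jm_jX_j<k\Bigr]\ge\frac1{6L^4}\exp\Bigl(-\frac D{D-1}\,k\,\psi(R)\Bigr).$$

*Proof.* Assume $t\ge1$, and note that $t,k\le L$. Put $\theta=1/(RD)$ and $s=\lceil\theta t\rceil-1$.

Given $\sum_jX_j=s$, the weighted sum has mean $(s/t)\sum_jm_j<\theta L=k$. This mean is a multiple of $1/t$, so it is at most $k-1/t$. By Markov's inequality,
$$\Pr\Bigl[\sum_jm_jX_j<k\ \Big|\ \sum_jX_j=s\Bigr]\ge\frac1{tk}\ge L^{-2}.$$

Let $f(u)=t\,\mathrm{kl}(u/t\,\|\,1/D)$. The standard bound for a binomial point probability [21, Theorem 11.1.4] is
$$\Pr\Bigl[\sum_jX_j=s\Bigr]\ge\frac{\exp(-f(s))}{t+1}.$$
For $0<u\le t/D$ we have $-f'(u)\le\ln(t/u)$. Since $0<\theta t-s\le1$,
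$$f(s)-f(\theta t)\le\int_0^1\ln(t/u)\,du=1+\ln t.$$
The point probability is therefore at least $\exp(-f(\theta t))/(6L^2)$.

Finally, compare $\mathrm{kl}(u\|1/D)$ with $u\ln(uD)-u+1/D$. Both vanish, together with their first derivatives, at $u=1/D$. Their second derivatives are $1/(u(1-u))$ and $1/u$, whose ratio is at most $D/(D-1)$ for $u\le1/D$. Thus
$$f(\theta t)\le L\,\frac D{D-1}\Bigl(\theta\ln(\theta D)-\theta+\frac1D\Bigr)=\frac D{D-1}\,k\,\psi(R).\qquad\square$$

### A.3 The Gap Reduction

*Proof of Proposition 5.* A Label Cover instance consists of a bipartite multigraph, a distribution on its edges and a label set $\Sigma$. Each edge $f=(x,y)$ has a partial map $\pi_f:\Sigma\to\Sigma$. A labelling satisfies $f$ if $\pi_f$ sends the label of $x$ to that of $y$. The *value* is the largest probability of satisfying a random edge.

Let $n$ bound the numbers of vertices, edges and labels. Dinur and Steurer [7, Corollary 1.4] prove that, for every constant $c$, it is NP-hard to distinguish value 1 from value at most $\xi=(\log n)^{-c}$. We may assume that $n$ is large and that all edges have positive probability.

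Replace each left vertex of marginal probability $\omega$ by $\lceil n^2\omega\rceil$ copies, sharing its edge probabilities equally among them. The value is unchanged, since every copy can imitate the best one. There are now at most $n^2+n$ left vertices, each of probability at most $n^{-2}$, and at most $n^3$ edges.

*Parameters.* Let $D\ge4/\delta$ be a fixed power of two. Put
$$M=n^{\lceil24D/\delta\rceil},\qquad k=e(M)+1,\qquad K=\bigl(n^2+n+\lceil\log_2M\rceil+1\bigr)k.$$
For the analysis, put
$$R_0=\rho((1-\delta)\lambda),\qquad R_2=\rho((1-\delta/2)\lambda),\qquad R_1=\tfrac12(R_0+R_2),\qquad L=R_2Dk.$$
Concavity gives $R_0\ge r$. By (1), both $L$ and $1/(R_2-R_0)$ are bounded by powers of $\log n$ that do not depend on $c$. Choose $c$ large enough that, for large $n$,
$$D^2L^2\xi<1-R_1/R_2.\tag{3}$$
Since $K/(kn^2)=1+O(1/n)$, we also have, for large $n$,
$$R_1kn^2\ge R_0K.\tag{4}$$

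*The set system.* Create one block for every $D$-tuple $(f_1,\dots,f_D)$ of edges with a common right endpoint, repetitions allowed. Write $x_i$ for the left endpoint of $f_i$. There are at most $n^{3D}\le M^{\delta/8}$ blocks. Distribute $M-1$ elements among them as evenly as possible, so that each has at least $M^{1-\delta/8}/2$ elements.

Each element $u$ receives an independent uniformly random function $z_u:\Sigma\to\{1,\dots,D\}$. For a left vertex $x$ and a label $\sigma$, the set $S_{x,\sigma}$ contains an element $u$ of the block $(f_1,\dots,f_D)$ exactly when
$$x_i=x\quad\text{and}\quad z_u(\pi_{f_i}(\sigma))=i\qquad\text{for some }i.$$

If a labelling satisfies all edges, its sets cover every element. Indeed, apply $z_u$ to the label of the block's right endpoint to obtain an index $i$, and use the set of $x_i$. This cover has at most $n^2+n$ sets.

*A property of the random functions.* Call a multiset of pairs $(\tau,i)\in\Sigma\times\{1,\dots,D\}$ *consistent* if no label $\tau$ occurs with two different indices. A pair $(\tau,i)$ *hits* $u$ if $z_u(\tau)=i$.

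Fix a consistent multiset of at most $L$ pairs. Its distinct pairs hit a given element independently, each with probability $1/D$. We have
$$k\psi(R_2)=(1-\delta/2)\ln M,\qquad(1-\delta/2)\frac D{D-1}\le1-\delta/4.$$
By Lemma 10, the element is hit fewer than $k$ times with probability at least $M^{-1+\delta/4}/(6L^4)$. A given block contains no such element with probability at most $\exp(-M^{\delta/8}/(12L^4))$.

There are at most $M(nD+1)^L$ choices of a block and a multiset, and $L$ is polylogarithmic. With probability at least $2/3$, therefore:

> $(\ast)$ For every block and every consistent multiset of at most $L$ pairs, some element of the block is hit fewer than $k$ times.

*No small multicover.* Assume $(\ast)$ and that the value is at most $\xi$. Suppose a multiset of at most $R_1kn^2$ sets covers every element $k$ times. The *list* of $x$ consists of the labels $\sigma$ for which $S_{x,\sigma}$ is used, with multiplicity. Let $\ell(x)$ be its length.

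Draw a right vertex from its marginal, and then draw $f_1,\dots,f_D$ independently from the conditional distribution at that vertex. Each $x_i$ has $\mathbb E\,\ell(x_i)\le R_1k$. Markov's inequality gives
$$\Pr\Bigl[\sum_i\ell(x_i)\le L\Bigr]\ge1-R_1/R_2.$$

Say that positions $i\ne j$ *collide* if both lists have length at most $L$ and their images under $\pi_{f_i}$ and $\pi_{f_j}$ intersect. This has probability at most $L^2\xi$. To see this, label each left vertex with a random entry of its list. Label each right vertex by drawing an incident edge from the conditional distribution and projecting an independent random entry of that edge's left list. Use arbitrary labels where these rules are undefined. The expected value of this labelling is at least $L^{-2}$ times the collision probability.

By (3), some block has $\sum_i\ell(x_i)\le L$ and no collision. Consider the pairs $(\pi_{f_i}(\sigma),i)$, where $\sigma$ runs through the list of $x_i$ and the projection is defined. They form a consistent multiset of at most $L$ pairs. An element of the block is covered at most as often as these pairs hit it. This contradicts $(\ast)$. Hence every $k$-fold cover has more than $R_1kn^2$ sets.

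*The table.* If some element lies in no set, the formula is unsatisfiable. In that case output $K=1$ and the table of $M$ classes with all singleton probes, for which $V_A(e)\ge M>r$.

Otherwise, the classes are the $M-1$ elements and an *anchor* that outputs 0 everywhere. Number the elements in binary with $\lceil\log_2M\rceil$ bits. The probes are the sets $S_{x,\sigma}$ and their intersections with the sets $\{u:\text{bit }j\text{ of }u\text{ is }1\}$. These probes separate all classes.

In the satisfiable case, a noiseless learner asks the sets of the cover in turn. If all answers are 0, the target is the anchor. At the first answer 1, the learner reads the target's bits using the intersections with that set. The depth is at most $n^2+n+\lceil\log_2M\rceil$, so robustification gives $V_A(e)\le K$.

In the unsatisfiable case, assume $(\ast)$ and answer every probe with 0. The anchor stays live, so the learner must charge every element $k$ times. Replacing each probe by the set $S_{x,\sigma}$ from which it was formed gives a $k$-fold cover. By (4),
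$$V_A(e)>R_1kn^2\ge R_0K\ge rK.\qquad\square$$

### A.4 Exact Discovery

*Proof of Theorem 8(1).* Let $\mu^*$ attain (2), and put $\gamma=1/a\le1/3$. Each probe $q$ has an answer $h(q)$ from which at most $\gamma$ of the mass of $\mu^*$ dissents.

Sample $s$ classes independently from $\mu^*$. By the Chernoff bound, at least half of them dissent on $q$ with probability at most
$$\bigl(4\gamma(1-\gamma)\bigr)^{s/2}\le\gamma^{s/20}.$$
Here we use that $4\gamma^{9/10}(1-\gamma)$ is increasing on $(0,1/3]$ and is less than 1 at $1/3$. For $s=\lfloor20\log Q/\log a\rfloor+1$, a union bound shows that some $s$-tuple has majority vote $h(q)$ on every probe.

Enumerate all $M^s$ tuples. For each majority vote $h$, maximise $|p|$ subject to $0\le p\le1$ and $p(Z(q,h(q)))\le1$ for all $q$. Every solution is a witness, and one of them has size $\alpha$. $\square$

### A.5 Approximate Discovery

**Lemma 11.** *Let $0<\eta<1/2$ and $0<\varepsilon\le1$. Let $\gamma$ satisfy $1/M\le\gamma\le1/2-\eta$, with $\gamma$ and $\varepsilon$ rationals of $O(\log(M/\varepsilon))$ bits. Put*
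$$\tau=5+\frac{4\log(1/\varepsilon)}{\log(1/\gamma)},\qquad s=\frac{2\tau}{\eta^2}.$$
*There is an algorithm that runs in time $(N/\varepsilon)^{O(1)}M^{3s}$ on every table. If $\alpha\ge1/\gamma$, it returns a distribution with $b(\mu)\le(1+\varepsilon)\gamma$.*

*Proof.* We define a tree of distributions with full support. The root is uniform. A node $\mu$ with $b(\mu)\le(1+\varepsilon)\gamma$ is a successful leaf.

At any other node, fix a move attaining $b(\mu)$. Each of its outcomes $Z$ has mass $z=\mu(Z)$ with $(1+\varepsilon)\gamma<z<1$. Create one child $\mu'$ for each outcome, by multiplying the weights on $Z$ by $\beta$ and renormalising. Here $\beta$ is chosen with
$$\beta_*\le\beta\le\sqrt{\beta_*},\qquad\beta_*=\frac{\gamma(1-z)}{z(1-\gamma)}<1.$$
The *price* of this edge is $P=\mathrm{kl}(\gamma\|z)$. The second derivative of $\mathrm{kl}(\cdot\|z)$ is at least $1/z$ on $[\gamma,z]$, so
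$$P\ge\frac{(z-\gamma)^2}{2z}\ge\frac{\varepsilon^2z}8\ge\frac{\varepsilon^2\gamma}8.\tag{5}$$

*A cheap successful path.* Suppose $b(\mu^*)\le\gamma$. Every move has an outcome with $\mu^*(Z)\le\gamma$, and we always follow such an outcome. Then
$$\mathrm{KL}(\mu^*\|\mu)-\mathrm{KL}(\mu^*\|\mu')\ge\gamma\ln\beta-\ln(1-z+\beta z).$$
The right side is concave in $\ln\beta$. It equals 0 at $\beta=1$ and $P$ at $\beta=\beta_*$, so it is at least $P/2$.

The relative entropy starts at no more than $\ln M$ and stays nonnegative. This path therefore has total price at most $2\ln M$. By (5), it ends at a successful leaf.

*Few cheap paths.* We claim that, at each node,
$$\sum_{\text{children}}\exp(-sP)\le1.\tag{6}$$
This is immediate for a class move. For a probe, the numbers $\nu=1-z$ are the masses of its output blocks and sum to one.

For every block, expanding $\mathrm{kl}$ gives
$$P\ge\tfrac12\ln(1/\nu)-\ln2.\tag{7}$$
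If $\nu\le1/2$, Pinsker's inequality also gives $P\ge2\eta^2$. Hence
$$\ln(1/\nu)\le(2+\eta^{-2})P\le2\eta^{-2}P,$$
and so $\exp(-sP)\le\nu^\tau$. This proves (6) when no block has mass greater than $1/2$.

Otherwise one block has mass $1-z$ with $z<1/2$. The other blocks together contribute at most $z^\tau$ to (6). Let $P$ be the price of the large block.

- If $z\ge2\gamma$, the first inequality in (5) gives $P\ge z/8$, while $z^\tau\le z/16$.
- If $z<2\gamma$, then $z^2\le\gamma$. Thus $z^\tau\le z^5\varepsilon^2\le\varepsilon^2z/16$, while $P\ge\varepsilon^2z/8$.

In both cases $P\ge2z^\tau$. The large block contributes at most $\exp(-2z^\tau)\le1-z^\tau$, which proves (6).

By induction from (6), each level has at most $M^{3s}$ nodes of total price at most $3\ln M$. By (5), these nodes have depth at most $24\ln M/(\varepsilon^2\gamma)$. This count does not require $\alpha\ge1/\gamma$.

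*Arithmetic.* Evaluate prices accurately enough to keep all nodes of total price at most $2\ln M$ and to discard all those above $3\ln M$. On a retained edge, (7) gives $1-z\ge M^{-6}/4$. Hence
$$\gamma M^{-6}/4\le\beta_*\le1/(1+\varepsilon).$$
The permitted interval for $\beta$ then contains a dyadic rational of $O(\log(M/\varepsilon))$ bits. Unnormalised weights are products of polynomially many such numbers, so each node takes time $(N/\varepsilon)^{O(1)}$. $\square$

*Proof of Theorem 8(2) and (3).* We may assume that $1/\varepsilon$ is an integer.

For part 2, apply Lemma 11 with $\eta=1/6$ and
$$1/\gamma=a,\ a+\varepsilon,\ a+2\varepsilon,\ \dots$$
up to $M$. Keep the largest witness $\mu/b(\mu)$ obtained. Some value in this list lies between $\alpha/(1+\varepsilon)$ and $\alpha$, so that witness has size at least $\alpha/(1+\varepsilon)^2$. Throughout, $s=O(1+\log(1/\varepsilon)/\log a)$. Replacing $\varepsilon$ by $\varepsilon/3$ proves part 2.

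For part 3, start the list at $2+\varepsilon$ and take $\eta=\varepsilon/6$. Also include a pair of classes as a candidate witness, which suffices if $\alpha<2+\varepsilon$. The exponent $s$ is now bounded in terms of $\varepsilon$ alone. $\square$
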